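# Eigenvectors Selected by Damped Constraints on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace minimization on the Stiefel manifold determines an eigenspace but no basis of it. We ask which basis is returned by a damped dynamical system whose constraints are themselves damped oscillators. For generic stiffnesses and almost every distant starting point, either the system loses rank or it returns the individual eigenvectors, sorted by stiffness, with an error that decays as a power of the distance. When all stiffnesses are equal, the singular vectors of the starting point do the sorting, and we find the exact power.

**Keywords**: Stiefel manifold; Damped constraints; Eigenvectors; Symmetry breaking; Implicit bias.

## 1 Introduction

We study the Lagrange formulation that Gulliksson, Oleynik, Ögren and Bakhshandeh-Chamazkoti [1] proposed for the linear eigenvalue problem. It minimizes $\frac12\operatorname{tr}(X^\top AX)$ along a damped trajectory that may start far from the Stiefel manifold. Each entry of $X^\top X-I$ is pulled to zero by a spring with its own stiffness $K_{jk}$. Every orthonormal basis of the lowest eigenspace is a minimizer, and we ask at which of them the trajectory ends.

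We release the system at rest from $RZ$, with $Z$ generic and $R$ large, and consider two cases.

1. For a generic $K$, either the trajectory loses rank or the columns of its limit are eigenvectors up to an error $O(R^{-\gamma})$. The column with the $k$th softest spring receives the $k$th smallest eigenvalue (Theorem 6.1).
2. For a constant overdamped $K$, the sorted eigenvectors appear when the limit is multiplied by the right singular vectors of $Z$. Here we determine the exact exponent $\gamma$ (Theorem 7.1).

The reason is that infeasibility gives the columns unequal weights. The weights become equal in the limit, but they act for a time proportional to $\log R$ and their effect remains.

## 2 Trace minimization on the Stiefel manifold

Let $2\le p\le n$ and ${\rm St}(n,p)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I\}$. Let $A$ be symmetric, with simple eigenvalues $\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $v_j$. The minimizers of $\frac12\operatorname{tr}(X^\top AX)$ on ${\rm St}(n,p)$ are the matrices $[v_1,\dots,v_p]W$ with $W$ orthogonal. We call the $2^p$ minimizers $[\pm v_1,\dots,\pm v_p]$ *sorted*.

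Flows that find sorted eigenvectors are usually built with a permanent asymmetry. This may be a weighted objective, see Brockett [2] and the recent analysis in [3], a weighted penalty, see [4, 5], or a triangular coupling of the columns, see [6]. We use Brockett's observation that unequal weights sort eigenvectors. In our system, however, every minimizer remains a stationary point.

For symmetric flows that start off the manifold, the results we know concern the eigenspace or the set of critical points, see [7] for Oja's flow and [8] for the landing flow. The analysis in [1] is local and assumes a constant $K$. That the scale of the initial point can select among minimizers is familiar from matrix factorization, see, e.g., [9].

We use the Frobenius inner product and norm, write $\odot$ for the entrywise product, and denote the columns of $X,Y,Q$ by $x_k,y_k,q_k$. We also write $a_+=\max(a,0)$, $t\wedge s=\min(t,s)$ and
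$$\varrho(b,h)=\tfrac12\big(b-\sqrt{b^2-4h}\big)\in\mathbb C .$$
The positive constants $C,\delta$ may change from line to line. They never depend on $t$ or $R$.

## 3 The Damped Dynamical System

### 3.1 Existence of Solutions

Let $\eta>0$ and let $K$ be symmetric with positive entries. The system of [1] is
$$\ddot X+\eta\dot X=-AX-XM,\qquad M=M^\top, \tag{1}$$
$$\ddot S+\eta\dot S+K\odot(S-I)=0,\qquad S=X^\top X. \tag{2}$$
Damping constraints in this way goes back to Baumgarte [10]. The multiplier is determined by
$$SM+MS=2\dot X^\top\dot X-2X^\top AX-\ddot S-\eta\dot S,$$
which becomes singular if $X$ loses rank. Since (2) is a closed equation, we may regard $S(t)$ as prescribed. More generally, we consider (1) with $X^\top X=S(t)$ for any prescribed smooth curve $S(t)\succ0$.

**Lemma 3.1.** *Solutions extend forward and backward over every interval on which $S(t)\succ0$, and depend analytically on their initial values.*

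*Proof.* The vector field is analytic in the state and $X$ is locally bounded, so it suffices to bound $\dot X$. Let $L(t)$ be the symmetric solution of $SL+LS=\dot S$, and put $V=\dot X-XL$. Then $X^\top V$ is skew, so $V$ is orthogonal to $XM$, $X\dot L$, $XL$ and $XL^2$. Hence
$$\tfrac12\tfrac{d}{dt}\|V\|^2=-\eta\|V\|^2-\langle V,VL\rangle-\langle V,AX\rangle,$$
and Gronwall's inequality applies in both time directions. ∎

### 3.2 Distant Starting Points

From now on
$$X(0)=RZ,\qquad \dot X(0)=0,\qquad R\ge1 .$$
Put $S_0=Z^\top Z$ and $\sigma_k=\sqrt{(S_0)_{kk}}$. Let $\Phi=(\phi_{jk})$, where $\ddot\phi_{jk}+\eta\dot\phi_{jk}+K_{jk}\phi_{jk}=0$, $\phi_{jk}(0)=1$ and $\dot\phi_{jk}(0)=0$. Then
$$S(t)=I+\Phi(t)\odot(R^2S_0-I). \tag{3}$$
Define
$$r_{jk}=\operatorname{Re}\varrho(\eta,K_{jk}),\qquad r_k=r_{kk},\qquad b_k=\eta-r_k .$$
The function $\phi_{jk}$ and its derivatives are $O((1+t)e^{-r_{jk}t})$, and $\phi_{jk}$ is not $o(e^{-r_{jk}t})$. If $4K_{kk}>\eta^2$, then $\phi_{kk}$ changes sign. If $4K_{kk}<\eta^2$, then $0<\phi_{kk}\le1$ and
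$$\phi_{kk}=c_ke^{-r_kt}+(1-c_k)e^{-b_kt},\qquad c_k=b_k/(b_k-r_k)>0. \tag{4}$$

The following assumption covers both of our cases. It is in force in all the remaining lemmas.

**Assumption 3.1.**

- (a) $K_{11}\le\dots\le K_{pp}<\eta^2/4$, and $\sigma_k>\sigma_{k+1}$ whenever $K_{kk}=K_{k+1,k+1}$.
- (b) $\delta_K:=\min\{r_{jk}-\frac12(r_j+r_k)\mid j\ne k,\ (S_0)_{jk}\ne0\}>0$, where $\min\emptyset=\infty$.
- (c) $\Phi(t)\odot S_0\succ0$ for all $t\ge0$.

Then $S\succeq R^2\Phi\odot S_0\succ0$, so the solution exists for all $t\geq0$. Moreover, $R^{-2}S\to\Phi\odot S_0$ as $R\to\infty$. By *the case $R=\infty$* we mean (1) with $S=\Phi\odot S_0$, started at rest from $Z$.

### 3.3 The Normalized System

Put
$$s_k=S_{kk},\quad D=\operatorname{diag}(\sqrt{s_k}),\quad G=D^{-1}SD^{-1},\quad w_{jk}=\frac{s_j}{s_j+s_k},\quad \eta_k=\eta+\frac{\dot s_k}{s_k},$$
and $B=\operatorname{diag}(\eta_k)$. For finite $R$ we have $s_k\ge R^2\sigma_k^2\phi_{kk}$. Hence, uniformly for $1\le R\le\infty$, the $\eta_k$ are bounded and
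$$d(t):=\|G-I\|+\|\dot G\|+\|\ddot G\|=O(e^{-\delta t})\quad\text{for every }\delta<\delta_K. \tag{5}$$

Let $Y=XD^{-1}$. The matrix $DMD^{-1}$, and every diagonal matrix, has the form $w\odot P$ with $P$ symmetric. Thus (1) becomes
$$\ddot Y+\dot YB=-AY-Y(w\odot P),\qquad P=P^\top. \tag{6}$$
Differentiating $Y^\top Y=G$ twice gives
$$G(w\odot P)+(w\odot P)^\top G=2\dot Y^\top\dot Y-2Y^\top AY-Y^\top\dot YB-B\dot Y^\top Y-\ddot G. \tag{7}$$
For $G=I$ the left-hand side is $P$, because $w_{jk}+w_{kj}=1$.

Finally, let $G=U^\top U$ be the Cholesky factorization, with $U$ upper triangular, and put $Q=YU^{-1}\in{\rm St}(n,p)$. If $G\equiv I$, then
$$\begin{aligned}\ddot q_k+\eta_k\dot q_k&=-Aq_k-\sum_jw_{jk}P_{jk}q_j,\\ P_{jk}&=2\dot q_j^\top\dot q_k-2q_j^\top Aq_k-\eta_kq_j^\top\dot q_k-\eta_j\dot q_j^\top q_k.\end{aligned} \tag{8}$$
In general, for large $t$ the equation for $Q$ differs from (8) by a polynomial in $(Q,\dot Q)$ with coefficients $O(d(t))$.

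We have $\dot Q(0)=0$, and $Q_0=Q(0)$ is the orthonormal factor in the QR factorization of $Z$. We fix $S_0$ and let $Q_0$ vary. The coefficients $G,w,B$ do not change when $S$ is multiplied by a constant. Therefore, as $R\to\infty$, the pair $(Q,\dot Q)$ converges on bounded time intervals to the solution for $R=\infty$.

## 4 Asymptotically Autonomous Systems

We need two known results on a smooth system $\dot z=f(t,z)$ for which $f(t,\cdot)\to f_\infty$ locally uniformly.

**Theorem 4.1.** *The limit set $\mathcal L$ of a bounded solution is nonempty, compact, connected and invariant under the flow of $f_\infty$. Let $\mathcal L_0\subset\mathcal L$ be compact and invariant. Suppose that a continuous function on $\mathcal L$ takes finitely many values on $\mathcal L_0$ and decreases strictly along the orbits outside $\mathcal L_0$. Then $\mathcal L=\mathcal L_0$.*

*Proof.* For the first statement and the internal chain recurrence of $\mathcal L$, see [11, Theorem 1.8]. For the second, see [12, Propositions 5.3 and 6.4]. ∎

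**Theorem 4.2.** *Let $f$ be holomorphic in $z$, with $f=f_\infty+O(e^{-\delta t})$ on a complex ball around $0$. Suppose that $f_\infty(0)=0$ and that $J=Df_\infty(0)$ is hyperbolic. Then there is $\epsilon>0$ such that, for every large $t_1$, all solutions with $\sup_{t\ge t_1}\|z\|<\epsilon$ have $z(t_1)$ on one holomorphic graph over a ball in the stable subspace. The solutions starting on this graph decay exponentially, uniformly in the starting point.*

*Proof.* This is the Lyapunov–Perron construction, see [13, Chapter 13]. Let $\mathcal G$ be the bounded Green's function of $J$, and let $a$ lie in the stable subspace. The solutions in question are the small fixed points of
$$z(t)=e^{J(t-t_1)}a+\int_{t_1}^\infty\mathcal G(t-s)\big(f(s,z(s))-Jz(s)\big)\,ds .$$
This map is holomorphic in $(a,z)$. It is a contraction on a small ball both in the supremum norm and in a norm with a small exponential weight. ∎

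## 5 The System for $R=\infty$

In this section $R=\infty$. Then $s_k=\sigma_k^2\phi_{kk}$ is of exact order $e^{-r_kt}$, and the coefficients of (8) converge exponentially:
$$\eta_k\to b_k,\qquad w_{jk}\to w^\infty_{jk}=\begin{cases}0,&r_j>r_k,\\ \sigma_j^2/(\sigma_j^2+\sigma_k^2),&r_j=r_k,\\ 1,&r_j<r_k.\end{cases}$$
We call (8) with these coefficients the *limit system*.

### 5.1 Convergence

The columns may shrink at different rates, so the total energy does not control them all. We use angular momentum instead.

**Lemma 5.1.** *$\|\dot Q(t)\|$ is bounded uniformly in $t\ge0$ and $Q_0\in{\rm St}(n,p)$.*

*Proof.* On bounded time intervals this follows from compactness. For large $t$ we bound $\dot y_k$ by induction on $k$. Let $\Pi$ be the orthogonal projection onto $\{y_1,\dots,y_{k-1}\}^\perp$. By induction $\|\dot\Pi\|\le C$. Put
$$N=\sum_{l\ge k}(\dot x_lx_l^\top-x_l\dot x_l^\top)=\sum_{l\ge k}s_l(\dot y_ly_l^\top-y_l\dot y_l^\top),\qquad \bar N=\Pi N\Pi,\qquad \psi=\sum_{l\ge k}s_l\|\dot y_l\|.$$
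For $l\ge k$, estimate (5) and the identity $y_j^\top\dot y_l=\dot G_{jl}-\dot y_j^\top y_l$ give $\|(I-\Pi)y_l\|\le Ce^{-\delta t}$ and $\|(I-\Pi)\dot y_l\|\le C$. Hence
$$\|(I-\Pi)N\|\le C(s_k+e^{-\delta t}\psi). \tag{9}$$
The same identity gives, for $m\ge k$,
$$Ny_m=\Big(s_mI+\sum_{l\ge k}s_ly_ly_l^\top\Big)\dot y_m+O(s_k+e^{-\delta t}\psi).$$
The matrix in parentheses is $\succeq s_mI$. Summing over $m$, and using (9) and $N^\top=-N$, we obtain for large $t$
$$\psi\le C(\|\bar N\|+s_k). \tag{10}$$

Next compute $\dot N+\eta N$ from (1). The terms $M_{jl}(x_jx_l^\top-x_lx_j^\top)$ with $j\ge k$ cancel by symmetry. Those with $j<k$ vanish when multiplied by $\Pi$ on both sides. Thus $\Pi(\dot N+\eta N)\Pi=O(s_k)$. Since $\Pi\dot\Pi=\Pi\dot\Pi(I-\Pi)$, estimates (9) and (10) yield, almost everywhere,
$$\tfrac d{dt}\|\bar N\|\le-(\eta-Ce^{-\delta t})\|\bar N\|+Cs_k .$$
As $r_k<\eta$, it follows that $\|\bar N\|\le Cs_k$. Now (10) gives $\|\dot y_k\|\le C$. ∎

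**Lemma 5.2.** *For every $Q_0$, the solution $(Q,\dot Q)$ converges to a point $(\hat Q,0)$, where the columns of $\hat Q$ are eigenvectors of $A$.*

*Proof.* By Lemma 5.1 the solution has a compact limit set $\mathcal L$. Group the indices by the value of $r_k$. Let $\mathcal I$ be a group, and suppose that on $\mathcal L$ the columns of all earlier groups are eigenvectors at rest.

For $k\in\mathcal I$ we then have $P_{jk}=0$ for earlier $j$, and $w_{jk}^\infty=0$ for later $j$. So on $\mathcal L$ the columns in $\mathcal I$ satisfy a closed system. On $\mathcal I\times\mathcal I$, the matrix $\sigma_k^2w^\infty_{jk}P_{jk}$ is symmetric and $q_j^\top\dot q_k$ is skew. Therefore
$$\frac d{dt}\,\frac12\sum_{k\in\mathcal I}\sigma_k^2\big(\|\dot q_k\|^2+q_k^\top Aq_k\big)=-\sum_{k\in\mathcal I}b_k\sigma_k^2\|\dot q_k\|^2 .$$
This energy decreases strictly unless the group is stationary, which means that $Aq_k=\sum_{j\in\mathcal I}2w^\infty_{jk}(q_j^\top Aq_k)q_j$. Since $w^\infty_{jk}\ne\frac12$ for $j\ne k$, multiplication by $q_j^\top$ gives $q_j^\top Aq_k=0$. So the stationary columns are eigenvectors, and there are finitely many choices of them.

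By Theorem 4.1, the group is stationary on all of $\mathcal L$. By induction $\mathcal L$ is finite, and being connected it is a single point. ∎

### 5.2 Eigenvalues of the Jacobian

Complete the columns of $\hat Q$ to an orthonormal eigenbasis $\hat q_1,\dots,\hat q_n$, with eigenvalues $\mu_1,\dots,\mu_n$. Near $\hat Q$ we use the coordinates
$$\theta_{jk}=\hat q_j^\top q_k,\qquad 1\le k\le p,\quad k<j\le n .$$
Solving the orthonormality conditions one column at a time shows that $q_k$ is an analytic function of the $\theta_{jl}$ with $l\le k$.

We call $(\theta_{jk},\dot\theta_{jk})$ the *mode* $(j,k)$. The modes with second index $k$ form the block $z_k$, and we write the system as $\dot z_k=f_k(t,z)$. If $p=n$, the block $z_p$ is empty and is ignored.

To first order, $q_j^\top Aq_k=(\mu_j-\mu_k)\theta_{jk}$ and $q_j^\top\dot q_k=-\dot q_j^\top q_k=\dot\theta_{jk}$. Hence, for any $R$, the linearization of (8) decouples into
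$$\ddot\theta_{jk}+\big((1-w_{jk})\eta_k+w_{jk}\eta_j\big)\dot\theta_{jk}+(1-2w_{jk})(\mu_j-\mu_k)\theta_{jk}=0, \tag{11}$$
where we set $w_{jk}=0$ for $j>p$. For the limit system this reads
$$\ddot\theta_{jk}+b_k\dot\theta_{jk}+h_{jk}\theta_{jk}=0,\qquad h_{jk}=(1-2w^\infty_{jk})(\mu_j-\mu_k).$$
Let $J=\operatorname{diag}(J_k)$ be the corresponding Jacobian. Since $w^\infty_{jk}<\frac12$ for $j>k$, it is hyperbolic, and it is stable exactly when $\hat Q$ is sorted.

The coordinate plane of a single mode $(j,k)$ consists of the rotations of $\hat Q$ through an angle $\vartheta$ in the plane of $\hat q_k$ and $\hat q_j$. Substitution in (8) shows that it is invariant for the limit system, with
$$\ddot\vartheta+b_k\dot\vartheta+h_{jk}\sin\vartheta\cos\vartheta=0,\qquad \theta_{jk}=\sin\vartheta. \tag{12}$$

The next lemma says that a short column has little influence on a long one.

**Lemma 5.3.** *If $r_l>r_k$, then $\|\partial f_k/\partial z_l\|\le Ce^{-(r_l-r_k)t}$ for large $t$ and small complex $z$.*

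*Proof.* Fix $l$, and let $\partial$ be the derivative with respect to a coordinate of $z_l$. The numbers $\chi_m=e^{-(r_l-r_m)_+t}$ are nondecreasing in $m$. From $w_{jm}\le Ce^{-(r_j-r_m)_+t}$ we get
$$w_{jm}\,\chi_{\max(j,m)}\le C\chi_m. \tag{13}$$
As $U$ is upper triangular, $y_m$ and $\dot y_m$ depend only on $t,z_1,\dots,z_m$. Hence $\|\partial y_m\|+\|\partial\dot y_m\|\le C\chi_m$.

Put $\pi=\max_{j,m}|\partial P_{jm}|/\chi_{\max(j,m)}$. Differentiating (7) and using (13) gives $\pi\le C+Cd(t)\pi$, so $\pi\le C$ for large $t$. Now (6) and (13) give $\|\partial\ddot y_m\|\le C\chi_m$. Finally, $q_k$ is a combination of $y_1,\dots,y_k$ whose coefficients are bounded together with two time derivatives. Thus $\|\partial\ddot q_k\|\le C\chi_k$. ∎

### 5.3 Trajectories Starting at Rest

The usual stable manifold argument excludes saddle points for almost every initial position and velocity, see [14]. Our initial velocity is zero, so we need a further argument. It uses the conformally symplectic structure of damped systems, see [15].

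A *variation* is a solution of the linearized equation along a trajectory, with $S(t)$ fixed. A *rest variation* is one obtained by differentiating with respect to $Q_0$. If the variations $\xi,\zeta$ change $X$ by $\Delta_1,\Delta_2$, we put
$$\omega(\xi,\zeta)=\langle\Delta_1,\dot\Delta_2\rangle-\langle\dot\Delta_1,\Delta_2\rangle .$$

**Lemma 5.4.** *If $e^{\eta t}\omega(\xi,\zeta)\to0$ for every rest variation $\zeta$, then $\xi$ is a rest variation.*

*Proof.* A variation satisfies $\ddot\Delta+\eta\dot\Delta=-A\Delta-\Delta M-XM_1$, where $M_1$ is symmetric and $X^\top\Delta$ is skew. Hence $\dot\omega=-\eta\omega$, and the hypothesis gives $\omega(\xi,\zeta)=0$ at $t=0$. So $\dot\Delta_1(0)$ is orthogonal to the space $\{\Delta\mid Z^\top\Delta\text{ is skew}\}$. It also belongs to this space, because $\dot X(0)=0$. Thus $\dot\Delta_1(0)=0$. ∎

**Lemma 5.5.** *Suppose that $z(t;Q_0)=O(e^{-\delta t})$ uniformly on a nonempty open set $\mathcal U\subset{\rm St}(n,p)$. Let $-\kappa$ be the smallest real part of an eigenvalue of the mode $(j,i)$. Let $a$ be a real unit vector in the plane of this mode with $e^{Jt}a=O(e^{-\kappa t})$. Suppose there are numbers $\kappa_k\ge\kappa_i=\kappa$ such that $\|e^{-J_kt}\|\le Ce^{\kappa_kt}$ for $t\ge0$, and such that, whenever $\kappa_k>\kappa_l$,*
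$$\Big\|\frac{\partial f_k}{\partial z_l}\big(t,z(t;Q_0)+u\big)\Big\|\le C\big(e^{-t}+\|u\|^{1/\kappa}\big)^{\kappa_k-\kappa_l+\delta} \tag{14}$$
*for $Q_0\in\mathcal U$, large $t$ and small complex $u$. Then:*

1. *For every $Q_0\in\mathcal U$ there is a variation $\xi$ with $\xi_k=(e^{Jt}a)_k+O(e^{-(\kappa_k+\delta)t})$.*
2. *If $4h_{ji}<b_i^2$, then for some $Q_0\in\mathcal U$ this $\xi$ is not a rest variation.*

*Proof.* Write $z=z(t;Q_0)$ and $g(t,u)=f(t,z+u)-f(t,z)-Ju$. Consider
$$u(t)=c\,e^{Jt}a-\int_t^\infty e^{J(t-s)}g(s,u(s))\,ds,\qquad t\ge T, \tag{15}$$
in the norm $\|u\|_T=\max_k\sup_{t\ge T}e^{\kappa_k(t-T)}\|u_k(t)\|$.

We always have $D_ug=O(e^{-\delta t}+\|u\|)$. Together with (14), this gives on the ball $\|u\|_T\le\epsilon$
$$\|\partial g_k/\partial u_l\|\le C(e^{-T}+\epsilon^{1/\kappa})^\delta\,e^{-(\delta+(\kappa_k-\kappa_l)_+)(t-T)} .$$
Fix a small $\epsilon$. For all large $T$, the integral in (15) then has Lipschitz constant at most $\frac12$, and its $k$th block is $O(e^{-(\kappa_k+\delta)(t-T)})$. The same holds with $g(s,u)$ replaced by $D_ug(s,0)u$. This linear equation, with $c=1$, defines $\xi$ and proves part 1. The estimate is uniform on $\mathcal U$, and $\xi$ is continuous in $Q_0$.

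For part 2, we have $Ja=-\kappa a$. Suppose that $\xi$ is a rest variation throughout $\mathcal U$, and fix $Q_0\in\mathcal U$.

For complex $|c|\le\frac\epsilon2e^{\kappa T}$, equation (15) has a unique solution $u(t;c)$ in the ball, and it is holomorphic in $c$. By uniqueness it does not change when $T$ is increased. By Lemma 3.1, for every real $c$ the trajectory $z+u(\cdot\,;c)$ extends back to $t=0$. Its initial velocity is an analytic function of $c\in\mathbb R$.

By our supposition, $\xi(0)$ defines a continuous vector field on $\mathcal U$. Peano's theorem gives an integral curve $Q_0(c)$ through $Q_0$. Integrating part 1 along it, we find
$$z_k(t;Q_0(c))-z_k(t;Q_0)=c\,(e^{Jt}a)_k+O\big(|c|e^{-(\kappa_k+\delta)t}\big).$$
By variation of constants this difference solves (15), so it equals $u(t;c)$ for small $c$. The initial velocity therefore vanishes for small $c$, and by analyticity for all real $c$. Consequently the bound of Lemma 5.1 holds for all the trajectories $z+u(\cdot\,;c)$.

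Now take $c=\frac\epsilon2e^{\kappa T}$ and $\tau=t-T$, and let $T\to\infty$. By dominated convergence, the shifted contractions (15) converge pointwise to the one with $g=f_\infty(u)-Ju$, so their fixed points converge. The limiting contraction preserves the plane of the mode $(j,i)$. Its fixed point is therefore a solution of (12), and after a possible change of sign
$$(\vartheta,\dot\vartheta)\sim c_0e^{-\kappa\tau}(1,-\kappa)\quad(\tau\to\infty),\qquad c_0>0 .$$
By continuous dependence, the shifted trajectories converge to this solution at every $\tau\in\mathbb R$. We obtain a contradiction by showing that $\dot\vartheta$ is unbounded as $\tau\to-\infty$. Write $h=h_{ji}$.

If $h<0$, the energy $E=\frac12\dot\vartheta^2+\frac h2\sin^2\vartheta$ decreases strictly to $0$, so it is positive. Also $\dot E=-b_i\dot\vartheta^2\le-2b_iE$. Hence $\dot\vartheta^2\ge2E\to\infty$ as $\tau\to-\infty$.

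If $h>0$, put $\kappa'=b_i-\kappa<\kappa$ and $H=e^{\kappa'\tau}(\dot\vartheta+\kappa\vartheta)$. Then $H(\infty)=0$ and $\dot H=he^{\kappa'\tau}(\vartheta-\sin\vartheta\cos\vartheta)$. On the maximal interval $(\tau_*,\infty)$ where $\vartheta>0$ we get $H\le0$, that is, $\dot\vartheta\le-\kappa\vartheta$. Thus $\tau_*=-\infty$ and $\dot\vartheta$ is unbounded. ∎

**Lemma 5.6.** *For almost every $Q_0$, the limit $\hat Q$ is sorted.*

*Proof.* Suppose that an unsorted $\hat Q$ attracts a set of positive measure. For some large integer $t_1$, the point $z(t_1;Q_0)$ then lies on the graph of Theorem 4.2 for a set of $Q_0$ of positive measure. By analyticity this holds on a nonempty open set $\mathcal U$. There $z=O(e^{-\delta t})$, and by Cauchy's estimates the rest variations are bounded.

Let $\beta_k$ be the largest real part of an eigenvalue of $J_k$, so that the smallest is $-b_k-\beta_k$. Put $\beta=\max_k\beta_k>0$, and let $i$ be the first index with $\beta_i=\beta$. Choose a mode $(j,i)$ with the eigenvalue $\beta$. It has $h_{ji}<0$ and $\kappa=b_i+\beta$. Set
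$$\kappa_k=\kappa+(1-\epsilon)(b_k-b_i)_+ .$$
For small $\epsilon>0$ we have $\kappa_k>b_k$ and $\kappa_k\ge b_k+\beta_k$, where we use that $\beta_k<\beta$ for $k<i$. A Jordan block of $J_k$ can only belong to the eigenvalue $-b_k/2$, so $\|e^{-J_kt}\|\le Ce^{\kappa_kt}$. Since $\kappa_k-\kappa_l\le(1-\epsilon)(r_l-r_k)_+$, Lemma 5.3 gives (14).

Let $\xi$ be the variation from Lemma 5.5. The columns $x_k,\dot x_k$ carry a factor of order $e^{-r_kt/2}$ and depend only on $z_1,\dots,z_k$. As $\kappa_k$ is nonincreasing in $k$, every rest variation $\zeta$ satisfies
$$|e^{\eta t}\omega(\xi,\zeta)|\le C\sum_ke^{(b_k-\kappa_k)t}\to0 .$$
By Lemma 5.4, $\xi$ is a rest variation throughout $\mathcal U$. This contradicts part 2 of Lemma 5.5. ∎

## 6 The Eigenvalue Problem for a General Stiffness Matrix

We return to finite $R$ and use the coordinates at a sorted $\hat Q$. Column $k$ reaches a length of order one at the time
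$$T_k=\frac{2\log R}{r_k},\qquad T_p\le\dots\le T_1 .$$
Put $\bar s_k=1+c_k\sigma_k^2e^{-r_k(t-T_k)}$. By (3) and (4), $|s_k-\bar s_k|+|\dot s_k-\dot{\bar s}_k|\le Ce^{-\delta t}\bar s_k$. Let $J^R(t)$ be the matrix of (11) with $\bar s_k$ in place of $s_k$. Then
$$f(t,z)=J^R(t)z+O\big(d(t)+e^{-\delta t}\|z\|+\|z\|^2\big). \tag{16}$$

Let $f^+$ be the vector field (8) for $S\equiv I$, and let $J^+$ be its Jacobian. The modes of $J^+$ are $\ddot\theta+\eta\dot\theta=0$ for $j\le p$, and $\ddot\theta+\eta\dot\theta+(\lambda_j-\lambda_k)\theta=0$ for $j>p$. So $e^{J^+t}$ is bounded for $t\geq0$. The formula for $\bar s_k$ gives
$$J_k^R(t)=\begin{cases}J_k+O(e^{-\delta t}+e^{-\delta(T_k-t)}),&t\le T_k,\\ J_k^++O(e^{-\delta(t-T_k)}),&t\ge T_k.\end{cases}$$
The integrals of these errors are bounded independently of $R$. Hence, if $\|e^{J_kt}\|\le Ce^{-\rho t}$, Gronwall's inequality shows that the propagator of $J^R_k$ satisfies
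$$\|\Psi_k(t,s)\|\le Ce^{-\rho(t\wedge T_k-s\wedge T_k)},\qquad t\ge s. \tag{17}$$

**Lemma 6.1.** *Suppose that the solution for $R=\infty$ converges to the sorted matrix $\hat Q$. Let $0<\rho_0<\delta_K$ and $\|e^{Jt}\|\le Ce^{-\rho_0t}$. There are $t_1$ and $\Lambda>1$ such that, for all large $R$, the limit $z(\infty)$ exists, $\theta_{jk}(\infty)=0$ for $j>p$, and*
$$\|z(t)\|\le Ce^{-\rho_0(t\wedge T_p)}\quad(t\ge t_1),\qquad \|z(t)-z(\infty)\|\le Ce^{-\delta(t-\Lambda T_1)}\quad(t\ge\Lambda T_1).$$

*Proof.* For $t\ge T_1$ we have $f=f^++O(e^{-\delta(t-T_1)})$. Choose $\Lambda$ with $\delta(\Lambda-1)\ge\rho_0$. The number $\epsilon_1=\|z(t_1)\|+e^{-\rho_0t_1}$ becomes arbitrarily small if first $t_1$ and then $R$ is taken large.

As long as $z$ stays in the chart and $\int_{t_1}^t\|z\|\le1$, estimates (5), (16), (17) and Gronwall's inequality give
$$\|z(t)\|\le C\epsilon_1e^{-\rho_0(t\wedge T_p-t_1)},$$
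with $C$ independent of $t_1$. The integral of this bound over $[t_1,\Lambda T_1]$ is at most $C\epsilon_1(1+\Lambda T_1e^{-\rho_0(T_p-t_1)})$. For small $\epsilon_1$ and large $R$ this is less than $1$, so the bound holds up to $\Lambda T_1$. We now fix $t_1$.

For $t\ge\Lambda T_1$, put $\epsilon_2=e^{-\rho_0T_p}$ and split $z=(z^c,z^s)$, where $z^c$ consists of the $\theta_{jk}$ with $j\le p$. The points $(z^c,0)$ are minimizers at rest, so $f^+(z^c,0)=0$. Therefore
$$\dot z^c=O\big(\|z^s\|+\epsilon_2e^{-\delta(t-\Lambda T_1)}\big),\qquad \dot z^s=J^sz^s+O\big(\|z\|\|z^s\|+\epsilon_2e^{-\delta(t-\Lambda T_1)}\big),$$
where the eigenvalues of the block $J^s$ of $J^+$ have negative real parts. As long as $z$ is small, the second equation gives $\|z^s\|\le C\epsilon_2e^{-\delta(t-\Lambda T_1)}$, and the first gives $\|z^c\|\le C\epsilon_2$. So $z$ stays small for all time and converges at the stated rate. ∎

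For finite $R$ we have $X=QUD$ with $UD\to I$. Hence $\hat X(R):=\lim_{t\to\infty}X(t)$ equals the limit of $Q$.

**Theorem 6.1.** *Let $K_{11}<\dots<K_{pp}$, $4K_{pp}\ne\eta^2$, and $2r_{jk}\ne r_j+r_k$ for $j\ne k$. Start (1)–(2) at rest from $RZ$. For almost every $Z\in\mathbb R^{n\times p}$, one of the following holds.*

1. *The matrix $\Phi(t)\odot Z^\top Z$ has a negative eigenvalue for some $t>0$. For all large $R$ the solution loses rank in finite time.*
2. *The matrix $\Phi(t)\odot Z^\top Z$ is positive definite for all $t\geq0$. For all large $R$ the solution converges and, with signs independent of $R$,*
$$\hat X(R)=[\pm v_1,\dots,\pm v_p]+O(R^{-\gamma})$$
*for every $\gamma$ below the positive number*
$$\frac2{r_p}\min\Big\{\min_{j\ne k}\Big(r_{jk}-\frac{r_j+r_k}2\Big),\ \min_{k\le p,\ k<n}\operatorname{Re}\varrho(b_k,\lambda_{k+1}-\lambda_k)\Big\}.$$

*If the off-diagonal entries of $K$ have a common value in $[K_{pp},\eta^2/4]$, the second alternative holds for almost every $Z$.*

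*Proof.* The set $\mathcal C$ of symmetric $S_0$ with $\Phi(t)\odot S_0\succeq0$ for all $t\geq0$ is closed and convex, so its boundary has measure zero. On matrices of full rank, $Z\mapsto(Q_0,S_0)$ is a diffeomorphism. We may therefore assume that $S_0\succ0$ has no zero entry and is not on $\partial\mathcal C$.

If $S_0\notin\mathcal C$, then (3) has a negative eigenvalue at some fixed time for all large $R$. This is the first alternative.

Let $S_0$ be an interior point of $\mathcal C$. The diagonal entries give $\phi_{kk}\ge0$, hence Assumption 3.1(a). The $2\times2$ minors give $\phi_{jk}^2\le C\phi_{jj}\phi_{kk}$, so $2r_{jk}\ge r_j+r_k$, hence (b). Since $S_0-\epsilon I\in\mathcal C$ for some $\epsilon>0$, we also get (c). By Lemma 5.6 and Fubini's theorem, Lemma 6.1 applies for almost every such $Z$.

Here $h_{jk}=\lambda_j-\lambda_k$, and $\operatorname{Re}\varrho(b,h)$ is nondecreasing in $h$. So $\rho_0$ can be any positive number below the minimum in braces. The error is $O(e^{-\rho_0T_p})=O(R^{-2\rho_0/r_p})$.

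For the last statement, when $4K_{jk}\le\eta^2$ we have
$$\phi_{jk}=e^{-\eta t/2}\Big(\cosh mt+\frac\eta2\,\frac{\sinh mt}{m}\Big),\qquad m=\sqrt{\eta^2/4-K_{jk}},$$
which is positive and increasing in $m$. So the common off-diagonal entry $\phi$ of $\Phi$ satisfies $0<\phi\le\phi_{kk}$. Thus $\Phi\odot S_0\succeq\phi S_0\succ0$. ∎

## 7 The Eigenvalue Problem for a Constant Stiffness

Let $K_{jk}=\nu$. If $4\nu>\eta^2$, then (3) shows that the solution loses rank for all large $R$. We assume that $4\nu<\eta^2$, and write
$$r=\varrho(\eta,\nu),\qquad b=\eta-r,\qquad T=\frac{2\log R}r .$$

Let $Z=Q_0\operatorname{diag}(\sigma_k)W^\top$ be a singular value decomposition with $\sigma_1>\dots>\sigma_p>0$. The system is now invariant under $X\mapsto XW$, so in the proofs we take $W=I$. Then Assumption 3.1 holds, $G\equiv I$, and (8) is exact. Define
$$h=\min_{1\le k<p}\,(\lambda_{k+1}-\lambda_k)\frac{\sigma_k^2-\sigma_{k+1}^2}{\sigma_k^2+\sigma_{k+1}^2},\qquad \varrho=\varrho(b,h),\qquad \rho=\operatorname{Re}\varrho. \tag{18}$$
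Let the minimum be attained at $k=i$, and assume that $4h\ne b^2$.

### 7.1 The Slowest Mode

We use the coordinates at a sorted $\hat Q$. A prime denotes the first $p-1$ blocks, as in $z'=(z_1,\dots,z_{p-1})$. All modes in $z'$ have $h_{jk}\ge h=h_{i+1,i}$. With $\kappa=b-\rho$, this gives
$$\|e^{J't}\|\le Ce^{-\rho t},\qquad \|e^{-J't}\|\le Ce^{\kappa t},\qquad t\ge0 .$$

**Lemma 7.1.** *For every $R\le\infty$, at points with $z'=0$ we have $f'=0$ and $\partial f_p/\partial z'=0$, and the $z'$-directions are $\omega$-orthogonal to the $z_p$-directions.*

*Proof.* For $k<p$, multiply $X$ by $I-2v_kv_k^\top$ and change the sign of column $k$. This preserves the system and $\omega$. In coordinates it changes the sign of exactly those modes that have $k$ as one of their indices. So it fixes $z_p$ and reverses $z_k$. At $z'=0$, each quantity in the lemma thus equals its own negative. ∎

**Lemma 7.2.** *Let $R=\infty$. For almost every $Q_0$ there is $\alpha\ne0$, real if $\varrho$ is real, such that*
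$$(\theta_{i+1,i},\dot\theta_{i+1,i})=\operatorname{Re}\big(\alpha e^{-\varrho t}(1,-\varrho)\big)+o(e^{-\rho t}).$$

*Proof.* By Lemma 5.6 we may assume that the limit is sorted. By Theorem 4.2, $z=O(e^{-\delta_1t})$ for some $\delta_1>0$, uniformly on a complex neighbourhood of $Q_0$. Lemma 7.1 gives $\dot z'=(J'+O(e^{-\delta t}))z'$, so $z'=O(e^{-\rho t})$.

The mode $(i+1,i)$ therefore satisfies $\ddot\theta+b\dot\theta+h\theta=O(e^{-(\rho+\delta)t})$. Variation of constants gives the expansion. Its leading coefficients are uniform limits of holomorphic functions, so $\alpha$ is real analytic in $Q_0$, and by Cauchy's estimates the expansion may be differentiated in $Q_0$.

Suppose that $\alpha=0$ on a set of positive measure, and hence on a nonempty open set $\mathcal U$. Every rest variation on $\mathcal U$ then satisfies $\zeta=O(e^{-\delta_1t})$ and $\zeta'=O(e^{-\rho t})$, and its mode $(i+1,i)$ is $o(e^{-\rho t})$.

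We apply Lemma 5.5 to this mode, with $\kappa_k=\kappa$ for $k<p$ and $\kappa_p=b-\epsilon$. Here $\epsilon>0$ is smaller than $\rho$, $\delta_1$ and all decay rates of $J_p$. The two rates of each mode add up to $b$, so $\|e^{-J_pt}\|\le Ce^{\kappa_pt}$. Condition (14) holds because $\kappa_p-\kappa=\rho-\epsilon$ and, by Lemma 7.1 and $\rho\le\kappa$,
$$\|\partial f_p/\partial z'\|\le C(e^{-\rho t}+\|u\|)\le C(e^{-t}+\|u\|^{1/\kappa})^\rho .$$

In our coordinates, $e^{rt}\omega$ has bounded holomorphic coefficients. As $t\to\infty$ and $z\to0$, it tends to
$$\omega_0=c_1\sum_{j>k}(\sigma_j^2+\sigma_k^2)\,d\theta_{jk}\wedge d\dot\theta_{jk},$$
where $\sigma_j=0$ for $j>p$. For the variation $\xi$ of Lemma 5.5, Lemma 7.1 now gives
$$e^{rt}\omega(\xi,\zeta)=\omega_0(\xi',\zeta')+o(\|\xi'\|\|\zeta'\|)+O\big(\|z'\|\|\xi'\|\|\zeta_p\|+\|\xi_p\|\|\zeta\|\big).$$
Since $\rho+\kappa=b$ and $\omega_0$ does not couple different modes, each term is $o(e^{-bt})$. By Lemma 5.4, $\xi$ is a rest variation throughout $\mathcal U$.

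If $4h<b^2$, this contradicts part 2 of Lemma 5.5. If $4h>b^2$, then $\kappa=\rho$ and the mode $(i+1,i)$ of $\xi$ is not $o(e^{-\rho t})$, which is again a contradiction. ∎

### 7.2 Arrival at the Manifold

Put $\tau=t-T$ and $y=y_0e^{-r\tau}$, where $y_0=\frac12c_1(\sigma_i^2+\sigma_{i+1}^2)$. The mode $(i+1,i)$ of $J^R$ is
$$(1+y)\ddot\theta+(\eta+by)\dot\theta+hy\,\theta=0. \tag{19}$$
In the variable $\tau$, this equation does not depend on $R$.

**Lemma 7.3.** *Equation (19) has a solution with $(\Theta,\dot\Theta)\sim y^{\varrho/r}(1,-\varrho)$ as $\tau\to-\infty$ and*
$$\Theta(+\infty)=\frac{\Gamma(\eta/r)\,\Gamma((\eta-2\varrho)/r)}{\Gamma((\eta-\varrho)/r)^2}\ne0 .$$

*Proof.* Inserting $\sum_{m\geq0} a_my^{\varrho/r-m}$ into (19) gives
$$a_{m+1}=-a_m\frac{(m-\varrho/r)(m+(\eta-\varrho)/r)}{(m+1)(m+(\eta-2\varrho)/r)} .$$
With $a_0=1$, Pfaff's transformation [16, 15.8.1] yields
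$$\Theta=y^{\varrho/r}\,{}_2F_1\Big(-\frac\varrho r,\frac{\eta-\varrho}r;\frac{\eta-2\varrho}r;-\frac1y\Big)=(1+y)^{\varrho/r}\,{}_2F_1\Big(-\frac\varrho r,-\frac\varrho r;\frac{\eta-2\varrho}r;\frac1{1+y}\Big).$$
Gauss's summation formula [16, 15.4.20] gives the limit as $y\to0$. It is finite and nonzero because all three arguments of $\Gamma$ have positive real part. ∎

**Theorem 7.1.** *Let $K_{jk}=\nu<\eta^2/4$. Fix an orthogonal $W$ and numbers $\sigma_1>\dots>\sigma_p>0$ for which $4h\ne b^2$ in (18). Start (1)–(2) at rest from $RZ$, where $Z=Q_0\operatorname{diag}(\sigma_k)W^\top$. For almost every $Q_0\in{\rm St}(n,p)$, the solution converges for all large $R$ and, with signs independent of $R$,*
$$0<\limsup_{R\to\infty}R^\gamma\,\big\|\hat X(R)W-[\pm v_1,\dots,\pm v_p]\big\|<\infty,\qquad \gamma=\frac{\operatorname{Re}\big(b-\sqrt{b^2-4h}\big)}{r}.$$
*More precisely, the component along $v_{i+1}$ of column $i$ of $\hat X(R)W$ is*
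$$\operatorname{Re}\big(c_*R^{-2\varrho/r}\big)+o(R^{-\gamma}),\qquad c_*\ne0. \tag{20}$$
*If $4h<b^2$, then $c_*$ and $\varrho$ are real, so the limit inferior is positive as well.*

*Proof.* Take $Q_0$ as in Lemmas 5.6 and 7.2, and note that $e^{-\rho T}=R^{-\gamma}$. By Lemma 6.1, $z_p(\infty)=0$, so the error is comparable to $\|z'(\infty)\|$.

Let $T^*$ be a sufficiently large fixed multiple of $T$. Lemma 6.1 gives $z(\infty)-z(T^*)=o(R^{-\gamma})$ and, for each fixed $t_2\ge t_1$,
$$\limsup_{R\to\infty}\int_{t_2}^{T^*}\big(e^{-\delta t}+\|z\|\big)\,dt\le Ce^{-\delta t_2}. \tag{21}$$
By Lemma 7.1,
$$\dot z'=\big((J^R)'+O(e^{-\delta t}+\|z\|)\big)z'. \tag{22}$$
From (17), (21) and Gronwall's inequality we obtain $\|z'(t)\|\le Ce^{-\rho(t\wedge T)}$ on $[t_1,T^*]$. This proves the upper bound.

To prove (20), compare $\theta=\theta_{i+1,i}$ with the solution
$$\bar\theta(t)=\operatorname{Re}\big(\alpha e^{-\varrho T}y_0^{-\varrho/r}\,\Theta(t-T)\big)$$
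of (19). At a fixed time $t_2$, as $R\to\infty$, the pair $(\theta,\dot\theta)$ tends to its value for $R=\infty$. The pair $(\bar\theta,\dot{\bar\theta})$ tends to $\operatorname{Re}(\alpha e^{-\varrho t_2}(1,-\varrho))$. By Lemma 7.2, the two limits differ by at most $\epsilon(t_2)e^{-\rho t_2}$, where $\epsilon(t_2)\to0$ as $t_2\to\infty$.

By (22), the difference $\theta-\bar\theta$ solves the mode equation of $J^R$ with a forcing term $O((e^{-\delta t}+\|z\|)e^{-\rho(t\wedge T)})$. Hence (17) and (21) give
$$\limsup_{R\to\infty}e^{\rho T}|\theta(T^*)-\bar\theta(T^*)|\le C\big(\epsilon(t_2)+e^{-\delta t_2}\big).$$
Letting $t_2\to\infty$ proves (20) with $c_*=\pm\alpha y_0^{-\varrho/r}\Theta(+\infty)$. This number is nonzero by Lemmas 7.2 and 7.3, and the lower bounds follow. ∎

## 8 A two-dimensional example

Let $n=p=2$. The objective is constant on the manifold, so a trajectory released at rest on the manifold never moves. Off the manifold, for constant $K$, the angle $\vartheta$ between $v_1$ and the first column of $XW$ obeys
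$$\ddot\vartheta+\Big(\eta+\frac{\dot s_1+\dot s_2}{s_1+s_2}\Big)\dot\vartheta+(\lambda_2-\lambda_1)\frac{s_1-s_2}{s_1+s_2}\sin\vartheta\cos\vartheta=0 .$$
This is a pendulum whose restoring force fades as the constraints become satisfied.

Take $\eta=5$, $\nu=4$ and $\sigma_1^2=3\sigma_2^2$, so that $r=1$ and $b=4$. If $\lambda_2-\lambda_1=6$, then $h=3$ and $\varrho=1$. Equation (19) has the solution $\Theta=y+\frac43$, in agreement with $\Gamma(5)\Gamma(3)/\Gamma(4)^2=\frac43$. The system diagonalizes $A$ with an error of exact order $R^{-2}$.

If instead $\lambda_2-\lambda_1=10$, then $\varrho=2-\mathrm i$. The leading error term is then a nonzero multiple of $R^{-4}\cos(2\log R+\varphi)$ for some phase $\varphi$.

## 9 Summary and Outlook

We have shown that damped constraints do more than restore feasibility. From a generic distant starting point they also select the eigenvector basis, although all orthonormal bases of the eigenspace are stationary and have the same objective value. The order of the eigenvectors is set by the diagonal of $K$ or, for constant $K$, by the singular values of the starting point.

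The exponent in Theorem 7.1 is exact, while the one in Theorem 6.1 is a lower bound on the rate. We have not treated multiple eigenvalues or the borderline parameter values excluded in the two theorems.

All results concern the continuous system. It remains to determine how much of the selection survives the symplectic Euler discretization and rounding errors. The Procrustes problem is a natural next case, since its quadratic term dominates far from the manifold.

## References

1. M. Gulliksson, A. Oleynik, M. Ögren, R. Bakhshandeh-Chamazkoti, Linear algebra problems solved by using damped dynamical systems on the Stiefel manifold, arXiv:2510.10535, 2025.
2. R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.* 146 (1991), 79–91.
3. S. Yoshizawa, Hessian–Maslov geometry of Oja–Brockett flows, arXiv:2611.23235, 2026.
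4. J. H. Manton, U. Helmke, I. M. Y. Mareels, A dual purpose principal and minor component flow, *Systems Control Lett.* 54 (2005), 759–769.
5. X. Bao, J. Lucas, S. Sachdeva, R. Grosse, Regularized linear autoencoders recover the principal components, eventually, *NeurIPS*, 2020.
6. T. D. Sanger, Optimal unsupervised learning in a single-layer linear feedforward neural network, *Neural Networks* 2 (1989), 459–473.
7. T. Chen, Y. Hua, W.-Y. Yan, Global convergence of Oja's subspace algorithm for principal component extraction, *IEEE Trans. Neural Networks* 9 (1998), 58–67.
8. B. Gao, S. Vary, P. Ablin, P.-A. Absil, Optimization flows landing on the Stiefel manifold, arXiv:2202.09058, 2022.
9. Z. Li, Y. Luo, K. Lyu, Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning, arXiv:2012.09839, 2020.
10. J. Baumgarte, Stabilization of constraints and integrals of motion in dynamical systems, *Comput. Methods Appl. Mech. Engrg.* 1 (1972), 1–16.
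11. K. Mischaikow, H. Smith, H. R. Thieme, Asymptotically autonomous semiflows: chain recurrence and Lyapunov functions, *Trans. Amer. Math. Soc.* 347 (1995), 1669–1685.
12. M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer, 1999, 1–68.
13. E. A. Coddington, N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.
14. X. Goudou, J. Munier, The gradient and heavy ball with friction dynamical systems: the quasiconvex case, *Math. Program.* 116 (2009), 173–191.
15. R. McLachlan, M. Perlmutter, Conformal Hamiltonian systems, *J. Geom. Phys.* 39 (2001), 276–300.
16. *NIST Digital Library of Mathematical Functions*, Chapter 15, https://dlmf.nist.gov/15.
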